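\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\vecu}{\mathbf{u}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Kinetic limit of affine control systems with singular interactions: strong convergence and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quasi-invariant limit of a Boltzmann-type equation whose binary interaction is affine in bounded open-loop controls. The interaction kernels may have jumps of $BV$ type, or singularities up to those of the Coulomb and Biot--Savart kernels. No noise, regularization or sign condition is used. If the initial densities converge in $L^1$ to a bounded density and the controls converge weakly, we prove convergence in $L^1$, uniformly on every compact time interval on which the limit solution is bounded. For compactly supported $W^{2,\infty}$ data and a common control we give a rate, which is attained by odd power-law kernels. When the limit solutions are bounded uniformly in the control, we deduce the convergence of optimal control problems with bounded continuous state costs.
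\end{abstract}

\section{Introduction}

A large population of agents is often described by letting randomly chosen pairs interact. The density of the agents then solves an equation of Boltzmann type. When interactions of strength $\eps$ occur with frequency $1/\eps$, this equation is expected to approach a nonlocal continuity equation. This is the quasi-invariant, or kinetic, limit \cite{Toscani,LoyTosin}. It underlies Monte Carlo methods for swarming models \cite{AlbiPareschi} and the Boltzmann approach to mean-field control \cite{ACFK,AFK,AlbiKalise}.

Zoppello \cite{Zoppello} considered this limit for a system in which a fraction $p$ of the agents are leaders, who act on the followers through their velocity. The main kinetic result of that paper, \cite[Theorem 4.2]{Zoppello}, concerns bounded and locally Lipschitz kernels and pointwise convergent controls. It states that a subsequence of the densities converges pointwise, and gives no rate. The proof is a Taylor expansion of the weak formulation, which identifies the limit equation but does not estimate the densities. Moreover the model is motivated by particles in a Stokes fluid, where the kernel of a point force is unbounded.

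The closest other statements we know are in \cite{ACFK,AFK,AlbiKalise}. They allow feedback controls and are of the same kind; \cite[Theorem 1]{AFK}, for instance, assumes locally square integrable kernels and is presented as a consistency result. Quantitative results exist for related problems. Monte Carlo schemes for a given Boltzmann equation with Lipschitz interactions are analyzed in \cite{BorghiPareschi}. In the random batch method each batch follows its own flow instead of jumping; its limit is treated in \cite{JinLi} for smooth kernels, and in \cite{RB1,RB2} for Biot--Savart and mollified Coulomb forces with Brownian noise. For singular or discontinuous kernels in the deterministic $N$-agent system we refer to \cite{Serfaty,NguyenSerfaty,CCHS}. To our knowledge the kinetic limit itself has not been proved for such kernels.

The purpose of this paper is to prove it for a class of kernels, defined by hypothesis (K) below. The class contains all compactly supported $BV$ kernels, the Stokeslet, the planar Biot--Savart kernel and the Coulomb kernel with either sign. As in \cite[Theorem 4.2]{Zoppello}, the controls are bounded functions of time. We obtain the following results.
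\begin{itemize}
\item[a)] If the initial densities converge in $L^1$ and the controls converge weakly, the whole family of solutions converges in $C([0,T];L^1)$, provided the limit solution is bounded on $[0,T]$ (Theorem \ref{main}). No continuity of that solution is needed.
\item[b)] For a common control, a common compactly supported $W^{2,\infty}$ datum and admissible singularities of order $|z|^{-\alpha}$, $0\le\alpha\le d-1$, the $L^1$ error on such an interval is at most a constant times
\begin{equation}\label{omega_alpha}
\omega_\alpha(\eps)=
\begin{cases}
\eps&\text{if }\alpha<d/2,\\
\eps\log(1/\eps)&\text{if }\alpha=d/2,\\
\eps^{d/\alpha-1}&\text{if }\alpha>d/2
\end{cases}
\end{equation}
(Theorem \ref{rate}). For every such $\alpha$ this order is attained (Proposition \ref{lower}).
\item[c)] If the limit solutions are bounded uniformly in the control, and the state cost is bounded and continuous in $L^1$, the optimal values converge. Almost optimal controls converge strongly along subsequences (Theorem \ref{control}).
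\end{itemize}

The difficulty is that the map $x\mapsto x+\eps K(x-y)$ need not be injective, however small $\eps$ is, and that the jumps may have infinite variance. We show that this map nevertheless changes Lebesgue measure only by $O(\eps)$. We then compare the solution with a bounded subsolution of almost the same mass, and rule out oscillations of the latter.

Several tools come from other settings. The splitting of the interaction operator is modelled on the theory of the non-cutoff Boltzmann equation and its cancellation lemma \cite{ADVW,Silvestre}. The pointwise inequality in (K) is of Haj\l asz type \cite{Hajlasz}, as used for rough flows in \cite{CrippaDeLellis,BouchutCrippa}. Propagating a defect of compactness in time is a familiar idea for compressible fluids \cite{Lions}.

\section{The Boltzmann-type equation and mathematical preliminaries}

Let $d\ge1$, $p\in[0,1]$, and let $\mathcal U\subset\R^{2d}$ be nonempty, compact and convex. A \emph{control} is a measurable map $\vecu=(u,u^*):[0,T]\to\mathcal U$. In the model of \cite{Zoppello}, an agent at $x$ who meets an agent at $y$ moves to
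$$
\hat x=x+\eps\Big[(1-\Theta)(1-\Theta^*)H(x-y)+(1-\Theta)\Theta^*\sum_{\ell=1}^dG^\ell(x-y)u^*_\ell(t)+\Theta u(t)\Big],
$$
where $\Theta,\Theta^*$ are independent Bernoulli variables of parameter $p$. Thus $\hat x=x+\eps K^j_t(x-y)$ with probability $\pi_j$, where
$$
K_t^1=H,\quad K_t^2=\sum_{\ell=1}^d u^*_\ell(t)G^\ell,\quad K_t^3\equiv u(t),\qquad
(\pi_1,\pi_2,\pi_3)=\big((1-p)^2,\,p(1-p),\,p\big).
$$
We put $\bar K_t=\sum_j\pi_jK^j_t$. Our assumption on the kernels is the following.
\begin{itemize}
\item[(K)] Each $K\in\{H,G^1,\dots,G^d\}$ is a Borel map $\R^d\to\R^d$ of the form $K=K^\flat+K^\sharp$. The part $K^\flat$ is bounded and Lipschitz. The part $K^\sharp$ vanishes outside a ball $B_R$ and belongs to $L^q$ for some $1<q<\infty$. There is a Borel function $k:\R^d\to[0,\infty]$ such that
$$
|K^\sharp(z)-K^\sharp(z')|\le|z-z'|\big(k(z)+k(z')\big)\quad(z\ne z'),\qquad
\sup_{\lambda>0}\lambda\,|\{k>\lambda\}|<\infty .
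$$
Finally, the trace of the approximate gradient $\nabla_{\rm ap}K^\sharp$ is integrable.
\end{itemize}
Since $K^\sharp$ is $2\lambda$-Lipschitz on $\{k\le\lambda\}$, the approximate gradient exists a.e.\ and $|\nabla_{\rm ap}K^\sharp|\le2k$. The kernels with these properties form a vector space. Hence all the $K^j_t$ satisfy (K), with bounds independent of the time and of the control. There are two main examples.
\begin{itemize}
\item[(E1)] $K^\sharp\in BV$ has compact support. Then $k$ is a multiple of the maximal function of $|DK^\sharp|$, set to $\infty$ on a null set \cite[Appendix A]{CrippaDeLellis}. The approximate gradient is the density of the absolutely continuous part of $DK^\sharp$ \cite[Theorem 3.83]{AFP}, and $K^\sharp\in L^q$ by the Sobolev embedding. This covers the bounded confidence kernel $-z\mathbf 1_{|z|<1}$.
\item[(E2)] $K\in C^1(\R^d\setminus\{0\})$ and, for some $0\le\alpha\le d-1$,
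$$
|K(z)|\le C(1+|z|^{-\alpha}),\qquad|\nabla K(z)|\le C(1+|z|^{-\alpha-1}).
$$
If $\alpha=d-1$ we also ask that the classical divergence be integrable on $B_1\setminus\{0\}$. Here $K^\sharp$ is a smooth cutoff of $K$ and $k=C|z|^{-\alpha-1}\mathbf 1_{B_1}$. This covers the Stokeslet $G^\ell(z)=e_\ell/|z|+z_\ell z/|z|^3$ in $\R^3$, the Biot--Savart kernel $z^\perp/|z|^2$ in $\R^2$, and $\pm z/|z|^{\alpha+1}$, including the Coulomb case $\alpha=d-1$.
\end{itemize}

For $f,h\in L^1(\R^d)$ define $Q_K(f,h)$ by
$$
\int\varphi\,Q_K(f,h)=\frac1\eps\iint\big[\varphi(x+\eps K(x-y))-\varphi(x)\big]f(x)h(y)\,dx\,dy
$$
for bounded $\varphi$, and let $Q_t=\sum_j\pi_jQ_{K^j_t}$. The scaled Boltzmann-type equation is
\begin{equation}\label{boltz}
\partial_t\mu^\eps=Q_t(\mu^\eps,\mu^\eps).
\end{equation}
Set $S(z)=z+\eps K(z)$. Taking $z=x-y$ as a variable and then translating $x$, we find
\begin{equation}\label{strong}
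Q_K(f,h)(x)=\frac1\eps\Big[\int f(x-\eps K(z))\,h(x-S(z))\,dz-f(x)\int h\Big].
\end{equation}
So $Q_t$ is a bilinear map on $L^1$ of norm at most $2/\eps$, measurable in $t$, with zero integral and a positive gain term. By Picard iteration in Duhamel's formula, each probability density $\mu_0^\eps$ gives a unique global solution of \eqref{boltz}. It is a Lipschitz curve of probability densities in $L^1$.

\subsection{Mathematical preliminaries}

We write $\|\cdot\|_r$ for the $L^r$ norm, $\Lambda$ for Lebesgue measure and $\eta_\delta$ for a standard mollifier supported in $B_\delta$. The function $\theta(r)=r\log(e+1/r)$ is increasing and concave. We set
\begin{equation}\label{omega}
\omega(\eps)=\eps+\sum_{K\in\{H,G^1,\dots,G^d\}}\int\min\{|K^\sharp|,\eps|K^\sharp|^2\}\,dz ,
\end{equation}
which tends to $0$ by dominated convergence. The function $\Phi(r)=\min\{r,\eps r^2\}$ satisfies $\Phi(r+r')\le4\Phi(r)+4\Phi(r')$. Therefore each $K=K^j_t$ obeys
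\begin{equation}\label{Phi}
\Phi(|K|)\le C\eps+4\Phi(|K^\sharp|),\qquad\int\Phi(|K^\sharp|)\le C\omega(\eps).
\end{equation}
Throughout, $\eps\le1/2$ is so small that $\eps\Lip(K^\flat)\le1/4$ for all these kernels. Constants never depend on $\eps$ or on the control. The first lemma is the basis of all the estimates on \eqref{boltz}.

\begin{lemma}\label{compression}
Let $K$ be as in (K). Then
$$
S_\#\Lambda=\Lambda+\eps\nu,\qquad\nu=a\Lambda+\sigma,\qquad\|a\|_\infty\le C_1,\quad|\sigma|(\R^d)\le C_1,
$$
where $C_1\ge1$ depends only on the bounds in (K). Moreover the distribution $\Div K$ is the sum of a bounded function and a finite measure.
\end{lemma}

\begin{proof}
The map $S^\flat=\mathrm{Id}+\eps K^\flat$ is a bi-Lipschitz bijection of $\R^d$ with Jacobian $1+O(\eps)$. Hence $S^\flat_\#\Lambda=(1+\eps a)\Lambda$ with $\|a\|_\infty\le C$. Since $S=S^\flat$ outside $B_R$, it remains to show that
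$$
\eps\sigma:=S_\#(\mathbf 1_{B_R}\Lambda)-S^\flat_\#(\mathbf 1_{B_R}\Lambda)
$$
has total variation $O(\eps)$. The second term differs from $\mathbf 1_{S^\flat(B_R)}\Lambda$ by $O(\eps)$.

Let $Z=\{k>1/(8\eps)\}$ and $E=B_R\setminus Z$. Then $|Z|\le C\eps$, and $\eps K$ is $\frac12$-Lipschitz on $\R^d\setminus Z$. So $S$ is injective on $\R^d\setminus Z$, and the area formula gives
$$
S_\#(J\mathbf 1_E\Lambda)=\mathbf 1_{S(E)}\Lambda,\qquad J=\det(I+\eps\nabla_{\rm ap}K)>0 .
$$
On $E$ we have $|J-1|\le\eps|\mathrm{tr}\,\nabla_{\rm ap}K|+C\eps^2(1+k^2)$, and
$$
\int_Ek^2\le\int_0^{1/(8\eps)}2\lambda\,|\{k>\lambda\}|\,d\lambda\le\frac C\eps .
$$
Thus $\int_E|J-1|\le C\eps$, and $S_\#(\mathbf 1_{B_R}\Lambda)$ differs from $\mathbf 1_{S(E)}\Lambda$ by $O(\eps)$. In particular
\begin{equation}\label{volumes}
|S(E)|=|B_R|+O(\eps)=|S^\flat(B_R)|+O(\eps).
\end{equation}
A point of $S(E)\setminus S^\flat(B_R)$ equals $S^\flat(z')=S(z')$ for some $z'\notin B_R$, and injectivity forces $z'\in Z$. Hence $|S(E)\setminus S^\flat(B_R)|\le|S^\flat(Z)|\le C\eps$. By \eqref{volumes}, the symmetric difference of $S(E)$ and $S^\flat(B_R)$ has measure $O(\eps)$. This proves the bound on $\sigma$.

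Finally, apply the result to $K^\sharp$, for which $a=0$. For $\varphi\in C_c^\infty$,
$$
\Big|\int\nabla\varphi\cdot K^\sharp\Big|=\lim_{\eps\to0}\frac1\eps\Big|\int\big[\varphi(z+\eps K^\sharp(z))-\varphi(z)\big]dz\Big|\le C\|\varphi\|_\infty .
$$
So $\Div K^\sharp$ is a finite measure, while $\Div K^\flat$ is bounded.
\end{proof}

\noindent The next lemma gives the regularity of the velocity field.

\begin{lemma}\label{modulus}
Let $K$ be as in (K). Then $\|K^\sharp(\cdot+\xi)-K^\sharp\|_1\le C\theta(|\xi|)$, and
\begin{equation}\label{moll}
\|K^\sharp-\eta_\delta*K^\sharp\|_1\le C\theta(\delta),\qquad\|\nabla\eta_\delta*K^\sharp\|_1\le C\log(e+1/\delta).
\end{equation}
If $M\ge1$, $0\le g\le M$ and $\int g\le1$, then $v=K*g$ satisfies
\begin{equation}\label{velocity}
\|v\|_\infty+\|\Div v\|_\infty\le CM,\qquad|v(x)-v(x')|\le CM\theta(|x-x'|).
\end{equation}
\end{lemma}

\begin{proof}
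We may assume $0<|\xi|<1$. Let $\lambda=|\xi|^{-q'}$, with $q'$ conjugate to $q$. The set where $k(z)>\lambda$ or $k(z+\xi)>\lambda$ has measure at most $C/\lambda$. By H\"older's inequality it contributes at most $C|\xi|$ to the norm. Its complement contributes at most
$$
2|\xi|\int_{B_{R+2}}\min\{k,\lambda\}\le C|\xi|(1+\log\lambda).
$$
This proves the first bound. Averaging it against $\eta_\delta$ and $|\nabla\eta_\delta|$ gives \eqref{moll}. Together with Lemma \ref{compression} it also gives \eqref{velocity}.
\end{proof}

By Lemma \ref{compression}, $\int h(x-S(z))\,dz=\int h+\eps\,\nu*h(x)$. Inserting this in \eqref{strong} we obtain
\begin{equation}\label{split}
Q_K(f,h)=A_K(f,h)+f\,(\nu*h),
\end{equation}
where
$$
A_K(f,h)(x)=\frac1\eps\int\big[f(x-\eps K(z))-f(x)\big]h(x-S(z))\,dz .
$$
We denote by $A_t$ and $\nu_t=a_t\Lambda+\sigma_t$ the averages of these objects over the kernels $K^j_t$, with weights $\pi_j$. We often omit the index $t$.

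\begin{lemma}\label{operator}
Assume (K). Let $\psi$ be Lipschitz and supported in a ball $B$, and let $h\in L^1$.
\begin{itemize}
\item[(i)] We have
$$
\|\psi\,(\nu*h)\|_1\le C_1(\|\psi\|_1+\|\psi\|_\infty)\|h\|_1,\qquad\|Q(\psi,h)\|_1\le C_B\|\psi\|_{W^{1,\infty}}\|h\|_1 .
$$
\item[(ii)] There is $o_B(\eps)\to0$, independent of $\psi$, $h$, $t$ and the control, such that
$$
\|A(\psi,h)+(\bar K*h)\cdot\nabla\psi\|_1\le o_B(\eps)\|\psi\|_{W^{2,\infty}}\|h\|_1 .
$$
\item[(iii)] If $\psi,h\in W^{2,\infty}$ are both supported in $B$, then
$$
\|Q(\psi,h)+\Div(\psi\,\bar K*h)\|_1\le C_B\,\omega(\eps)\|\psi\|_{W^{2,\infty}}\|h\|_{W^{2,\infty}} .
$$
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to treat one kernel $K$. Let $B'$ be $B$ enlarged by $\|K^\flat\|_\infty$. Suppose that $0\le F(x,z)\le F_0(z)$, and that $F(x,z)=0$ whenever both $x\notin B'$ and $z\notin B_R$. Then
\begin{equation}\label{aux}
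\iint F(x,z)|h(x-S(z))|\,dz\,dx\le\Big(\int_{B_R}F_0+C|B'|\sup_{\R^d\setminus B_R}F_0\Big)\|h\|_1 .
\end{equation}
Indeed, for $z\in B_R$ we integrate first in $x$. For $z\notin B_R$ we integrate first in $z$ and use $S^\flat_\#\Lambda\le C\Lambda$.

(i) The first bound follows from Lemma \ref{compression}. The second follows from \eqref{split} and from \eqref{aux} with $F_0=\|\nabla\psi\|_\infty|K|$.

(ii) The Taylor remainder $\eps^{-1}|\psi(x-\eps K)-\psi(x)+\eps K\cdot\nabla\psi(x)|$ is at most $C\|\psi\|_{W^{2,\infty}}\Phi(|K|)$. By \eqref{Phi} and \eqref{aux} its contribution is at most $C_B\omega(\eps)\|\psi\|_{W^{2,\infty}}\|h\|_1$. It remains to compare $\int K(z)h(\cdot-S(z))\,dz$ with $K*h$ in $L^1(B)$.

Let $\tilde K=K^\flat+\eta_\delta*K^\sharp$ with $\delta\le1$, so that $\|\tilde K\|_{W^{1,\infty}}\le C\delta^{-d-1}$. Replace $K$ by $\tilde K$ in both expressions, leaving $S$ unchanged. This costs $C\theta(\delta)\|h\|_1$. Next replace $\tilde K(z)$ by $\tilde K(S(z))$ in the first one. By \eqref{aux} this costs $C_B\eps\delta^{-d-1}\|h\|_1$. Finally,
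$$
\int\tilde K(S(z))\,h(\cdot-S(z))\,dz-\tilde K*h=\eps(\tilde K\nu)*h ,
$$
whose norm in $L^1(B)$ is at most $C_B\eps\delta^{-d-1}\|h\|_1$. We conclude by taking $\delta=\eps^{1/(d+2)}$.

(iii) Put $F_z(x)=\psi(x)h(x-z)$, which vanishes if $|z|>\mathrm{diam}\,B$. By \eqref{strong}, the function to be estimated is
$$
\frac1\eps\int\big[F_z(x-\eps K(z))-F_z(x)+\eps K(z)\cdot\nabla F_z(x)\big]dz .
$$
The $L^1$ norm in $x$ of the bracket is at most $C\eps\Phi(|K(z)|)\|F_z\|_{W^{2,1}}$. Now use \eqref{Phi}.
\end{proof}

\noindent When the distribution of the partners is frozen, the dynamics is an $L^1$ contraction.

\begin{lemma}\label{contraction}
Let $\mu$ be a continuous curve of probability densities in $L^1$, and let $\partial_tw=Q_t(w,\mu_t)+r$ in $L^1$ for $t\ge s$. Then
$$
\|w_t\|_1\le\|w_s\|_1+\int_s^t\|r_{t'}\|_1\,dt' .
$$
If $w_s\ge0$ and $r\ge0$, then $w\ge0$ and equality holds.
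\end{lemma}

\begin{proof}
By \eqref{strong}, the operator $P_tw=w+\eps Q_t(w,\mu_t)$ is positive and preserves integrals. The equation reads $\partial_t(e^{t/\eps}w)=e^{t/\eps}(\eps^{-1}P_tw+r)$. Picard iteration shows that its propagator is positive. The propagator also preserves integrals, so it is a contraction of $L^1$. Both claims follow from Duhamel's formula.
\end{proof}

\section{The mean-field equation}

The expected limit of \eqref{boltz} is $\partial_t\rho+\Div[(\bar K_t*\rho)\rho]=0$, that is,
\begin{equation}\label{limit}
\partial_t\rho+\Div\Big[\Big((1-p)^2H*\rho+p(1-p)\sum_{\ell=1}^du^*_\ell\,G^\ell*\rho+pu\Big)\rho\Big]=0 .
\end{equation}
In this section we assume (K) and collect the facts that we need about \eqref{limit}. The arguments adapt classical ones for the Euler equations \cite{MarchioroPulvirenti,BKM}.

\begin{definition}
A bounded solution of \eqref{limit} on $[0,T]$ is a narrowly continuous curve of probability densities $\rho_t$ that solves \eqref{limit} in distributions and satisfies $\sup_t\|\rho_t\|_\infty<\infty$.
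\end{definition}

We use the superposition principle \cite[Theorem 8.2.1]{AGS}. If a narrowly continuous curve of probability measures solves the continuity equation with a bounded Borel field, then it consists of the time marginals of a probability measure on the integral curves of that field.

\begin{proposition}\label{unique}
For a given control and initial datum there is at most one bounded solution.
\end{proposition}

\begin{proof}
Let $\rho,\rho'$ be two such solutions, with velocities $v,v'$. By \eqref{velocity} and Osgood's criterion these fields have unique flows $X,X'$. Hence $\rho_t=(X_t)_\#\rho_0$ and $\rho'_t=(X'_t)_\#\rho_0$, and
$$
(v_t-v_t')(x)=\int\big[\bar K_t(x-X_t(y))-\bar K_t(x-X'_t(y))\big]\rho_0(y)\,dy .
$$
Let $\Delta(t)=\int|X_t-X'_t|\rho_0$. Lemma \ref{modulus}, the bound on $\rho'$ and Jensen's inequality give
$$
\dot\Delta\le\int|v(X)-v(X')|\rho_0+\int|v-v'|\rho'\le C\int\theta(|X-X'|)\rho_0\le C\theta(\Delta).
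$$
Since $\Delta(0)=0$, Osgood's lemma gives $\Delta\equiv0$.
\end{proof}

\noindent Bounded approximate solutions converge to this unique solution.

\begin{lemma}\label{compact}
Let $I=[s,s']$ and let $\vecu_n\rightharpoonup\vecu$ weakly$^*$ be controls, with averaged kernels $\bar K^n$. Let $g^n:I\to L^1$ be nonnegative and uniformly bounded in $L^\infty$, with $\int g^n_t\le1$. Suppose that $g^n_s$ converges in $L^1$ to a probability density $\rho_s$, and that
\begin{equation}\label{approx}
\Big|\int\varphi\,(g^n_t-g^n_s)-\int_s^t\!\!\int\nabla\varphi\cdot(\bar K^n*g^n)\,g^n\Big|\le\gamma_n\|\varphi\|_{C^2}
\end{equation}
for all $t\in I$ and $\varphi\in C^2_b$, where $\gamma_n\to0$. Then \eqref{limit} has a bounded solution $\rho$ on $I$ with control $\vecu$ and datum $\rho_s$, and $g^n_{t_n}\to\rho_t$ narrowly whenever $t_n\to t$.
\end{lemma}

\begin{proof}
The velocities are uniformly bounded by \eqref{velocity}. The choice $\varphi=1$ shows that the masses tend to $1$. Cutoff functions at scale $L\ge1$ give
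$$
\limsup_n\,\sup_{t\in I}\int_{|x|>2L}g^n_t\le\int_{|x|>L}\rho_s+\frac CL .
$$
Also $|\int\varphi\,(g^n_t-g^n_{t'})|\le C\|\varphi\|_{C^2}(|t-t'|+\gamma_n)$. By the Ascoli--Arzel\`a argument, a subsequence converges in the stated sense to a narrowly continuous curve $\rho$ of uniformly bounded probability densities.

Let $K$ be $H$, one of the $G^\ell$, or a constant. For each $t$, $g^n_t\to\rho_t$ both narrowly and weakly$^*$ in $L^\infty$. So $K*g^n_t\to K*\rho_t$ pointwise, and locally uniformly by \eqref{velocity}. For $\varphi\in C_c^\infty$, the functions $t\mapsto\int\nabla\varphi\cdot(K*g^n_t)g^n_t$ therefore converge boundedly, hence in $L^1(I)$. The controls enter \eqref{approx} only as factors of such functions, so we can pass to the limit. By Proposition \ref{unique} the whole sequence converges.
\end{proof}

\begin{proposition}\label{existence}
Let $\rho_0$ be a probability density with $\rho_0\le M$, where $M\ge1$.
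\begin{itemize}
\item[(i)] For every control there is a bounded solution on $[0,c/M]$, with $c>0$ depending only on the kernels and on $\mathcal U$. It can be continued as long as it stays bounded.
\item[(ii)] If $\Div H\ge-C$ in distributions and $\Div G^\ell\in L^\infty$ for all $\ell$, the solution is global and $\|\rho_t\|_\infty\le Me^{C't}$.
\item[(iii)] Suppose that $\rho_0\in W^{2,\infty}$ has compact support and that $\rho\le M$ on $[0,T]$. Then the $\rho_t$, $t\le T$, are supported in a fixed ball and bounded in $W^{2,\infty}$. The ball and the bound depend only on $\rho_0$, $M$, $T$, the kernels and $\mathcal U$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) With the smooth kernel $\eta_{1/n}*\bar K_t$ the equation has a global solution $\rho^n$, given by characteristics \cite{Dobrushin}. Its velocity satisfies $\|\Div v^n\|_\infty\le C\max\{1,\|\rho^n\|_\infty\}$, so $\rho^n\le2M$ on $[0,c/M]$. On that interval $\|v^n-\bar K*\rho^n\|_\infty\le CM\theta(1/n)$, and Lemma \ref{compact} applies.

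(ii) Here $\Div v\ge-C'$. The flows of $\eta_\delta*v$ push $\rho_0$ forward to densities bounded by $Me^{C't}$. By \eqref{velocity} they converge to the flow of $v$, so the bound passes to $\rho_t$.

(iii) The supports grow at bounded speed. Let $h$ be Lipschitz and supported in a fixed ball. By \eqref{moll},
$$
\|\nabla(\bar K*h)\|_\infty\le C\log(e+1/\delta)\|h\|_\infty+C\theta(\delta)\|\nabla h\|_\infty .
$$
With $\delta=(e+\|\nabla h\|_\infty)^{-2}$ this is at most $C(1+\|h\|_\infty)\log(e+\|\nabla h\|_\infty)$. Put $N_i=e+\|\nabla^i\rho^n\|_\infty$. On $[0,c/M]$ we obtain, using also Lemma \ref{compression},
$$
\|\nabla v^n\|_\infty\le C\log N_1,\qquad\|\nabla^2v^n\|_\infty\le CN_1\log N_2,\qquad\|\nabla^i\Div v^n\|_\infty\le CN_i .
$$
Differentiate $\partial_t\rho^n+v^n\cdot\nabla\rho^n=-\rho^n\Div v^n$ once and twice in $x$, and integrate along characteristics. This gives, in integrated form,
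$$
\dot N_1\le CN_1\log N_1,\qquad\dot N_2\le CN_1^2N_2 .
$$
So $N_1$ and $N_2$ are bounded uniformly in $n$, and the bounds pass to $\rho$. Since $\rho\le M$, we can repeat the argument on successive intervals of length $c/M$ until we reach $T$.
\end{proof}

\noindent The condition in (ii) allows the Stokeslet and the Biot--Savart kernel for both $H$ and $G^\ell$. For $H$ it also allows the repulsive Coulomb kernel and the bounded confidence kernel.

\section{Kinetic limit}

We now let $\eps\to0$ in \eqref{boltz}. Lemma \ref{compression} yields an $L^\infty$ bound on $\mu^\eps$ only for a short time. The bound doubles during that time, so iterating it does not cover a given interval $[0,T]$. We therefore need a version that tolerates a small amount of mass of arbitrarily large density.

\begin{lemma}\label{truncation}
Assume (K). Let $\mu$ solve \eqref{boltz}, let $M\ge1$, and let $I=[s,s+\tau]$ with $\tau\le1/(4C_1M)$. Put $\beta=\|(\mu_s-M)_+\|_1$. Then there are $g$ and $\zeta\ge0$ such that, on $I$,
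$$
\partial_tg=Q_t(g,\mu)-\zeta,\qquad0\le g\le\min\{\mu,2M\},
$$
$$
\|\mu_t-g_t\|_1\le2\beta,\qquad\int_I\|\zeta_t\|_1\,dt\le\beta .
$$
\end{lemma}

\begin{proof}
Let $m$ solve $\dot m=2C_1m^2$ with $m(s)=M$, so that $M\le m\le2M$ on $I$. With $P_t$ as in the proof of Lemma \ref{contraction}, define $g$ by
$$
\eps\,\partial_tg+g=\min\{P_tg,\;m+\eps\dot m\},\qquad g_s=\min\{\mu_s,M\}.
$$
This is a globally Lipschitz differential equation in $L^1$. In Duhamel form, Picard iteration preserves positivity, so $g\ge0$. Since $\eps\,\partial_t(g-m)+(g-m)\le0$, we have $g\le m$. The stated equation for $g$ holds with
$$
\zeta=\eps^{-1}(P_tg-m-\eps\dot m)_+ .
$$
The difference $w=\mu-g$ solves $\partial_tw=Q_t(w,\mu)+\zeta$. By Lemma \ref{contraction}, $w\ge0$ and $\|w_t\|_1=\beta+\int_s^t\|\zeta\|_1$.

By \eqref{strong} and Lemma \ref{compression}, $P_tg\le m(1+\eps\,\nu*\mu)$. Moreover
$$
\nu*\mu\le C_1+|\sigma|*g+|\sigma|*w\le2C_1m+|\sigma|*w .
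$$
By the choice of $m$ it follows that $\zeta\le m\,|\sigma|*w$, so $\|\zeta\|_1\le2C_1M\|w\|_1$. Gronwall's lemma gives $\|w_t\|_1\le e^{1/2}\beta\le2\beta$, and then $\int_I\|\zeta\|_1\le\beta$.
\end{proof}

\noindent We can now prove the main theorem.

\begin{theorem}\label{main}
Assume (K), and let $\rho$ be a bounded solution of \eqref{limit} on $[0,T]$ with control $\vecu$. Let $\mu^\eps$ solve \eqref{boltz} with control $\vecu_\eps$ and with a probability density $\mu^\eps_0$ as initial datum. If $\vecu_\eps\rightharpoonup\vecu$ weakly$^*$ in $L^\infty$ and $\mu_0^\eps\to\rho_0$ in $L^1$, then
$$
\lim_{\eps\to0}\ \sup_{t\in[0,T]}\|\mu^\eps_t-\rho_t\|_1=0 .
$$
\end{theorem}

\begin{proof}
We work along an arbitrary sequence $\eps\to0$. Let $M\ge1$ bound $\rho$. We will find $\tau\in(0,1/(4C_1M)]$, depending only on $M$, the kernels and $\mathcal U$, with the following property: if $\mu^\eps_s\to\rho_s$ in $L^1$, then $\mu^\eps\to\rho$ in $L^1$ uniformly on $I=[s,s+\tau]\cap[0,T]$. The theorem then follows in finitely many steps. The symbols $Q$, $A$, $\nu$, $\bar K$ refer to the control $\vecu_\eps$.

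\emph{Step 1: weak convergence.} Take $g^\eps,\zeta^\eps$ from Lemma \ref{truncation} and put $w^\eps=\mu^\eps-g^\eps$. Since $\rho_s\le M$, we have $\beta_\eps\le\|\mu^\eps_s-\rho_s\|_1\to0$. Let $\varphi\in C^2_b$. Taylor's formula, \eqref{Phi} and the bound $g^\eps\le2M$ give
$$
\Big|\int\varphi\,Q(g^\eps,\mu^\eps)-\int\nabla\varphi\cdot(\bar K*\mu^\eps)g^\eps\Big|\le CM\omega(\eps)\|\varphi\|_{C^2}.
$$
Also $\int|\bar K*w^\eps|\,g^\eps\le CM\|w^\eps\|_1\le CM\beta_\eps$. So $g^\eps$ satisfies \eqref{approx} with $\gamma_\eps=CM(\omega(\eps)+\beta_\eps)$. By Lemma \ref{compact} and uniqueness,
\begin{equation}\label{weak}
g^\eps_{t_\eps}\to\rho_t\quad\text{narrowly whenever }t_\eps\to t\text{ in }I .
\end{equation}

\emph{Step 2: a smooth comparison function.} We measure the oscillations of $g^\eps$ by
$$
D(\kappa)=\limsup_{\eps\to0}\,\sup_{t\in I}\|g^\eps_t-\eta_\kappa*g^\eps_t\|_1,\qquad D_0=\limsup_{\kappa\to0}D(\kappa)\le2 .
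$$
Fix $\kappa,\delta\in(0,1)$, and fix $\psi^0\in C_c^\infty$ with $0\le\psi^0\le M$ and $\int\psi^0\le1$. Put
$$
v=\bar K*g^\eps,\qquad v^\delta=\eta_\delta*v,\qquad b=\eta_\kappa*\nu*g^\eps ,
$$
and let $\psi=\psi^\eps$ solve the linear equation
$$
\partial_t\psi+v^\delta\cdot\nabla\psi=b\,\psi,\qquad\psi_s=\psi^0 .
$$
By Lemmas \ref{compression} and \ref{modulus} there is $C_2$, depending only on $M$, the kernels and $\mathcal U$, such that
$$
\|v^\delta\|_\infty+\|\Div v^\delta\|_\infty+\|b\|_\infty\le C_2,
$$
$$
\|v^\delta-v\|_\infty\le C_2\theta(\delta),\qquad\|\nabla v^\delta\|_\infty\le C_2\log(e+1/\delta).
$$
All spatial derivatives of $b$ are bounded in terms of $\kappa$, and those of $v^\delta$ in terms of $\delta$, uniformly in $\eps$. We require $C_2\tau\le1/2$. The method of characteristics then gives the following bounds on $I$, uniformly in $\eps$. The function $\psi$ is supported in a ball $B$ independent of $\kappa$ and $\delta$, and
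\begin{equation}\label{psi}
\begin{gathered}
\|\psi\|_\infty\le2M,\qquad\|\psi\|_1\le2,\\
\|\nabla\psi\|_\infty\le C(\kappa,\psi^0)(e+1/\delta)^{1/2},\qquad\|\psi\|_{W^{2,\infty}}\le C(\kappa,\delta,\psi^0).
\end{gathered}
\end{equation}

\emph{Step 3: the oscillations vanish.} We have $\partial_t(\mu^\eps-\psi)=Q(\mu^\eps-\psi,\mu^\eps)+r$ with $r=Q(\psi,\mu^\eps)-\partial_t\psi$. By \eqref{split},
\begin{align*}
r={}&\big[A(\psi,\mu^\eps)+(\bar K*\mu^\eps)\cdot\nabla\psi\big]+\big[\psi\,(\nu*w^\eps)-(\bar K*w^\eps)\cdot\nabla\psi\big]\\
&+(v^\delta-v)\cdot\nabla\psi+\psi\,\nu*(g^\eps-\eta_\kappa*g^\eps).
\end{align*}
As $\eps\to0$, the two brackets tend to $0$ in $L^1$, uniformly on $I$. For the first this is Lemma \ref{operator}(ii), and for the second it follows from $\|w^\eps\|_1\le2\beta_\eps$. The third term is estimated by \eqref{psi}. By Lemma \ref{operator}(i), the norm of the last term is at most $4C_1M\|g^\eps-\eta_\kappa*g^\eps\|_1$. Lemma \ref{contraction} therefore gives
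\begin{align*}
\mathcal E&:=\limsup_{\eps\to0}\,\sup_{t\in I}\|g^\eps_t-\psi^\eps_t\|_1\\
&\phantom{:}\le\|\rho_s-\psi^0\|_1+C(\kappa,\psi^0)\,\theta(\delta)(e+1/\delta)^{1/2}+4C_1M\tau D(\kappa).
\end{align*}
For every $\kappa'>0$ we have $D(\kappa')\le2\mathcal E+\kappa'\sup_{\eps,t}\|\nabla\psi^\eps_t\|_1$. Hence $D_0\le2\mathcal E$. Now let $\delta\to0$, then $\psi^0\to\rho_s$ in $L^1$, and then $\kappa\to0$. We obtain
$$
D_0\le8C_1M\tau D_0 .
$$
With $\tau=\min\{1/(16C_1M),1/(2C_2)\}$ this forces $D_0=0$.

\emph{Step 4: conclusion.} Let $t_\eps\to t$ in $I$. By \eqref{weak} and Scheff\'e's lemma, $\eta_\kappa*g^\eps_{t_\eps}\to\eta_\kappa*\rho_t$ in $L^1$. Thus
$$
\limsup_{\eps\to0}\|\mu^\eps_{t_\eps}-\rho_t\|_1\le D(\kappa)+\|\eta_\kappa*\rho_t-\rho_t\|_1 ,
$$
and the right side tends to $0$ with $\kappa$. This holds for every convergent sequence of times in the compact interval $I$. So $\rho$ is continuous in $L^1$ on $I$, and the convergence is uniform there.
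\end{proof}

\noindent In particular a subsequence converges almost everywhere in $[0,T]\times\R^d$. For the attractive Coulomb kernel the theorem applies up to any time before blow-up. For the Biot--Savart kernel it applies on every bounded time interval and to every bounded probability density, such as a vortex patch.

\subsection{The rate of convergence}

If the limit solution is regular, it can itself serve as the comparison function.

\begin{theorem}\label{rate}
Assume (K). Let $\rho_0\in W^{2,\infty}$ be a compactly supported probability density, and let $\rho\le M$ be a bounded solution of \eqref{limit} on $[0,T]$ with datum $\rho_0$. Let $\mu^\eps$ solve \eqref{boltz} with the same control and any initial probability density $\mu^\eps_0$. Then
$$
\sup_{t\in[0,T]}\|\mu^\eps_t-\rho_t\|_1\le C\big(\|\mu^\eps_0-\rho_0\|_1+\omega(\eps)\big),
$$
where $C$ depends only on $\rho_0$, $M$, $T$, the kernels and $\mathcal U$. We have $\omega(\eps)\le C\eps$ if the kernels are locally square integrable, and $\omega(\eps)\le C\omega_\alpha(\eps)$ if they satisfy (E2) with exponent $\alpha$.
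\end{theorem}

\begin{proof}
The difference $w=\mu^\eps-\rho$ solves
$$
\partial_tw=Q(w,\mu^\eps)+Q(\rho,w)+\big[Q(\rho,\rho)+\Div(\rho\,\bar K*\rho)\big].
$$
By Proposition \ref{existence}(iii) and Lemma \ref{operator}(i),(iii), the last two terms have $L^1$ norm at most $C(\|w\|_1+\omega(\eps))$. Lemma \ref{contraction} and Gronwall's lemma give the estimate. The bounds on $\omega$ follow from \eqref{omega}; for $\alpha>0$ one splits the integral at $|z|=\eps^{1/\alpha}$.
\end{proof}

\noindent The bound is of order $\eps$ for the Stokeslet and for bounded confidence, $\eps\log(1/\eps)$ for Biot--Savart, and $\sqrt\eps$ for Coulomb in $\R^3$. None of the three cases in \eqref{omega_alpha} can be improved.

\begin{proposition}\label{lower}
In Theorem \ref{rate} let $p<1$, $\vecu=0$, $T>0$ and $\mu^\eps_0=\rho_0$. Suppose that $H$ is odd, satisfies (E2) with exponent $\alpha$, and that $|H(z)|\ge c|z|^{-\alpha}$ for small $z\neq0$. Then there is $c'>0$ such that, for small $\eps$,
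$$
\sup_{t\in[0,T]}\|\mu^\eps_t-\rho_t\|_1\ge c'\omega_\alpha(\eps).
$$
\end{proposition}

\begin{proof}
We may assume $M\ge1$. Let $\tau=\min\{T,1/(4C_1M)\}$. Lemma \ref{truncation} with $\beta=0$ gives $\mu^\eps\le2M$ on $[0,\tau]$. Let $B_L$ contain the supports of the $\rho_t$. Choose $\varphi\in C^2_b$ with $\varphi(x)=|x|^2$ on $B_{3L+1}$ and $\varphi\ge L^2$ outside $B_L$. Then
$$
\int\varphi\,(\mu^\eps_\tau-\rho_\tau)=\int_0^\tau\!\!\int\varphi\,\big[Q(\mu^\eps,\mu^\eps)-Q(\rho,\rho)\big]+\pi_1\int_0^\tau E_t\,dt ,
$$
where, with $H=H(x-y)$,
$$
E_t=\frac1\eps\iint\big[\varphi(x+\eps H)-\varphi(x)-2\eps H\cdot x\big]\rho_t(x)\rho_t(y)\,dx\,dy .
$$
Both $\mu^\eps$ and $\rho$ are bounded, so $|\int\varphi\,[Q(\mu^\eps,\mu^\eps)-Q(\rho,\rho)]|\le C\|\mu^\eps-\rho\|_1$. It therefore suffices to prove that $E_t\ge c\,\omega_\alpha(\eps)$, uniformly in $t$.

Let $Z=\{z:\eps|H(z)|>2L+1\}$. Then $Z\subset B_{C\eps^{1/\alpha}}$ if $\alpha>0$, and $Z$ is empty for small $\eps$ if $\alpha=0$. If $x-y\notin Z$, the bracket in $E_t$ equals $\eps^2|H|^2$. If $x-y\in Z$, then $\varphi(x+\eps H)\ge L^2\ge\varphi(x)$, so the bracket is at least $-2\eps H\cdot x$. We symmetrize this term in $x$ and $y$, using that $H$ is odd. With $\Gamma_t(z)=\int\rho_t(x)\rho_t(x-z)\,dx$ we get
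$$
E_t\ge\eps\int_{\R^d\setminus Z}|H|^2\,\Gamma_t\,dz-\int_Z|z|\,|H|\,\Gamma_t\,dz .
$$
The functions $\Gamma_t$ are uniformly bounded and Lipschitz, and $\Gamma_t(0)\ge1/|B_L|$. So they are bounded below by a positive constant on a fixed ball around $0$. The first term is therefore at least $c\,\omega_\alpha(\eps)$. For $\alpha>0$ the second is $O(\eps^{1/\alpha}\eps^{d/\alpha-1})=o(\omega_\alpha(\eps))$.
\end{proof}

\subsection{The optimal control problem}

Fix a bounded probability density $\rho_0$ as the initial datum of both \eqref{boltz} and \eqref{limit}. For $\gamma>0$ consider
$$
J_\eps(\vecu)=\int_0^T\big(\mathcal L(\mu^\eps_t)+\gamma|\vecu(t)|^2\big)dt,\qquad
J(\vecu)=\int_0^T\big(\mathcal L(\rho_t)+\gamma|\vecu(t)|^2\big)dt ,
$$
where $\mu^\eps$ and $\rho$ are driven by $\vecu$. We assume the following.
\begin{itemize}
\item[(L)] $\mathcal L$ is bounded and continuous on the set of probability densities with the $L^1$ distance. Equation \eqref{limit} has a bounded solution on $[0,T]$ for every control, with a common bound.
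\end{itemize}
By Proposition \ref{existence}, the second condition holds for small $T$, and for all $T$ under the hypothesis of its part (ii). Admissible costs include the mass outside a Borel set and the $L^1$ distance from a target density. The quadratic distance from a target point is not bounded, and is not covered.

\begin{theorem}\label{control}
Assume (K) and (L). Then $J_\eps$ $\Gamma$-converges to $J$ on the set of controls with the weak $L^2$ topology, $J$ has a minimizer, and $\inf J_\eps\to\min J$. If $\eps_n\to0$ and $J_{\eps_n}(\vecu_n)-\inf J_{\eps_n}\to0$, a subsequence of $\vecu_n$ converges strongly in $L^2$ to a minimizer of $J$. If moreover $\mathcal L$ is Lipschitz and $\rho_0\in W^{2,\infty}$ has compact support, then
$$
|\inf J_\eps-\min J|\le\sup_{\vecu}|J_\eps(\vecu)-J(\vecu)|\le C\omega(\eps).
$$
\end{theorem}

\begin{proof}
We follow the scheme of \cite{FPR,Zoppello}. By Theorem \ref{main}, the state cost converges along every weakly convergent sequence of controls. Since the $L^2$ norm is weakly lower semicontinuous, this gives the $\Gamma$-liminf inequality. It also shows that constant sequences are recovery sequences.

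Let $\vecu_n$ be as in the statement. A subsequence converges weakly to some $\bar\vecu$, which is a control because $\mathcal U$ is compact and convex. For every control $\vecu$,
$$
J(\bar\vecu)\le\liminf_nJ_{\eps_n}(\vecu_n)\le\limsup_nJ_{\eps_n}(\vecu_n)\le\lim_nJ_{\eps_n}(\vecu)=J(\vecu).
$$
So $\bar\vecu$ is optimal, and the choice $\vecu=\bar\vecu$ gives $J_{\eps_n}(\vecu_n)\to\min J$. As the state costs converge, $\|\vecu_n\|_{L^2}\to\|\bar\vecu\|_{L^2}$, and the convergence is strong. The last claim follows from Theorem \ref{rate}, whose constant does not depend on the control.
\end{proof}

\section{Comparison with other classes of kernels}

We first compare (K) with the hypothesis of \cite{Zoppello}, where the kernels are bounded and only locally Lipschitz. If $\mu_0^\eps=\rho_0$ is bounded and supported in a ball $B_L$, that case reduces to ours.

Indeed, let $V\ge1$ bound all the $K^j_t$ and put $L'=L+7VT$. Compose the kernels with the projection onto $\overline{B}_{2L'}$. The new kernels are bounded and Lipschitz. Their mean-field solution is global and supported in $\overline B_{L+VT}$, so it also solves the original equation. Let $\tilde\mu^\eps$ be their kinetic solution. Testing with truncations of $e^{|x|/(\eps V)}$ shows that the mass of $\tilde\mu^\eps_t$ outside $B_{L'}$ is at most $e^{-5T/\eps}$. The two interaction operators therefore differ at $\tilde\mu^\eps$ by at most $4\eps^{-1}e^{-5T/\eps}$ in $L^1$. Each is $4/\eps$-Lipschitz on probability densities, so Gronwall's lemma gives $\|\mu^\eps_t-\tilde\mu^\eps_t\|_1\le e^{-T/\eps}$. The conclusion of Theorem \ref{main} thus holds for these data, and so does the rate $O(\eps)$ if $\rho_0\in W^{2,\infty}$.

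The statement in \cite{Zoppello} also admits initial measures without a bounded density. These are not covered here.

In the opposite direction, a convergence theorem for all bounded data, with a bounded limit and no sign condition, cannot go beyond the Coulomb exponent. This follows from the usual virial argument.

\begin{proposition}\label{endpoint}
Let $p=0$ and $H(z)=-z/|z|^{\alpha+1}$ with $d-1<\alpha<d$. There is a bounded probability density $\rho_0$ for which \eqref{limit} has no bounded solution on any interval $[0,T]$, $T>0$.
\end{proposition}

\begin{proof}
Let $\rho_0$ be uniform on the union of the balls $B(n^2e_1,r_n)$, $r_n=2^{-n}$, $n\ge1$. Suppose that $\rho$ is a bounded solution on $[0,T]$. Its velocity is bounded. By the superposition principle, for large $n$ the mass $m_n=cr_n^d$ issuing from the $n$-th ball stays in a ball at distance at least $1$ from the remaining mass. On that ball the field of the remaining mass is Lipschitz, uniformly in $n$.

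Let $\hat\rho$ be this part of $\rho$ divided by $m_n$, and put $Y(t)=\iint|x-y|^2\hat\rho_t(x)\hat\rho_t(y)$. Then $Y(0)<4r_n^2$. Since $H$ is odd,
$$
\dot Y\le CY-2m_n\iint|x-y|^{1-\alpha}\hat\rho_t(x)\hat\rho_t(y)\,dx\,dy .
$$
While $Y\le4r_n^2$, the double integral is at least $cr_n^{1-\alpha}$. For $\alpha\ge1$ this is Jensen's inequality. For $\alpha<1$ we have $d=1$ and $\hat\rho\le C/r_n$, so half of the pairs are at distance at least $cr_n$. Since $d+1-\alpha<2$, for large $n$ we get $\dot Y\le-cr_n^{d+1-\alpha}$. Then $Y$ becomes negative before time $Cr_n^{\alpha+1-d}$, which is less than $T$ for large $n$. This is a contradiction.
\end{proof}

\section{Conclusions}

Under hypothesis (K), which admits $BV$ kernels and singularities up to the Coulomb one, the kinetic limit with open-loop controls holds strongly in $L^1$ for as long as the limit density stays bounded. For compactly supported $W^{2,\infty}$ data we found the error's exact order for odd power-law kernels. This order deteriorates exactly when such a kernel ceases to be locally square integrable. Under hypothesis (L) the optimal control problems converge as well. We have not treated feedback controls, which break the translation invariance behind \eqref{strong}. Nor have we treated repulsive or divergence-free kernels with $d-1<\alpha<d$, to which Proposition \ref{endpoint} does not apply.

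\end{document}
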